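# A SQUARE-ROOT LAW FOR PREWEIGHTED MULTISPLITTINGS OF STIELTJES MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multisplittings with preweighting that consist of M-splittings, where each processor has weight at least $\theta$ on every component it changes. We first prove that, for a Stieltjes matrix, the inverse of the preconditioned matrix has its numerical range in a parabola, in a suitable diagonal inner product. Next, we deduce that if the multisplitting method has convergence factor $1-\delta$ with $\delta\le\theta$, then an explicit two-step recurrence converges with factor at most $1-\sqrt{\theta\delta}/16$, and GMRES obeys the same residual bound. The splittings need not be symmetric, and the number of processors does not enter the bound. For nonsymmetric M-matrices we determine the exponent that replaces $1/2$ under a sector condition, with speed measured in a norm. Lastly, we show that the order $\sqrt{\theta\delta}$ is optimal, and that the $s$-step preconditioner keeps the square root for odd $s$ but can lose it for even $s$.

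2020 *Mathematics Subject Classification.* 65F08, 65F10, 15A60.

*Key words and phrases.* multisplitting, preweighting, M-splitting, numerical range, semi-iterative method, GMRES.

## 1. Introduction

This paper concerns the speed of Krylov and semi-iterative methods for

$$Ax=b,\qquad x,b\in\mathbb R^n, \tag{1}$$

when the preconditioner is a multisplitting with preweighting. Unless stated otherwise, $A$ is a nonsingular M-matrix.

The signs $\ge$ and $>$ are entrywise, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, $\rho(X)$ for the spectral radius, $\kappa(X)$ for the spectral condition number and $\langle X\rangle$ for the comparison matrix. The set $\mathcal P_m$ consists of the real polynomials $p$ of degree at most $m$ with $p(0)=1$.

A *Stieltjes matrix* is a symmetric nonsingular M-matrix. A splitting $A=M-N$ is an *M-splitting* if $M$ is a nonsingular M-matrix and $N\ge0$. Point and block Jacobi and Gauss–Seidel splittings of an M-matrix are of this kind, in any ordering. A *multisplitting* $(M_k,N_k,E_k)$, $k=1,\dots,\ell$, consists of splittings $A=M_k-N_k$ and diagonal matrices $E_k\ge0$ with $\sum_kE_k=I$.

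We use three known results.

**Lemma 1.1** ([5]). *Let $W(Z)$ be the numerical range of a matrix $Z$ in some inner product. If $f$ is rational with no pole in $W(Z)$, then $\|f(Z)\|\le(1+\sqrt2)\max_{W(Z)}|f|$ in the associated norm.*

**Lemma 1.2** ([17, Theorem 5.5.7]). *Let $K\subset\mathbb C$ be a continuum with more than one point, and let $g_K$ be the Green function of the unbounded component of its complement, with pole at infinity. On that component, a polynomial $p$ of degree at most $m$ satisfies $|p(t)|\le e^{mg_K(t)}\max_K|p|$.*

**Lemma 1.3** ([16, Theorem 3.9]). *Let $\Psi$ map the exterior of the unit disc conformally onto a domain whose boundary has a Dini-smooth corner of opening $\pi\alpha$, $0<\alpha\le2$, at a finite point $\Psi(\zeta_0)$. Then $|\Psi(\zeta)-\Psi(\zeta_0)|/|\zeta-\zeta_0|^\alpha$ has a finite positive limit as $\zeta\to\zeta_0$.*

Multisplittings were introduced by O'Leary and White [15]. Preweighting was studied by White [19] and by Frommer and Mayer [7], and it includes the weighted Schwarz method with harmonic extension [3, 8]. This theory proves convergence of the stationary iteration and compares convergence factors. In practice, however, multisplittings are combined with Krylov methods [12]. Han and Yun [11] found their stationary method too slow and recommended it only as a preconditioner. In one of their examples it needs about 32000 steps, while preconditioned BiCGSTAB needs about 1100 on a finer grid. Their theorems do not address this gain.

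For a positive definite matrix and a symmetric positive definite preconditioner, Chebyshev acceleration reduces the number of steps to its square root [9]. Kahan's theorem gives a similar gain for serial SOR on Stieltjes matrices [18, Section 4.4]. A multisplitting, in contrast, is generally nonsymmetric and can have complex eigenvalues. With overlap it need not contract the energy norm [13]. Polynomial acceleration is well understood once the spectrum has been located [6], and a cusp at the point 1 is known to permit a square-root gain [1, 4]. In those works the location of the spectrum is a hypothesis.

We show that, for M-splittings with weights bounded below, *symmetry of $A$ alone* forces such a cusp. Nothing is assumed about a mesh, the ordering, the size of the blocks or the accuracy of the local solves. The resulting bound is expressed through the convergence factor of the given multisplitting, so any improvement of the stationary method carries over to the bound. GMRES estimates such as those of [2] use a convex set containing the numerical range of the preconditioned matrix, and convexity hides the cusp. We use the numerical range of its inverse.

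Section 2 locates this numerical range. Section 3 derives the acceleration results, Section 4 gives the lower bounds, and Section 5 states what remains open.

## 2. Numerical range of multisplitting methods with preweighting

Let $(M_k,N_k,E_k)$, $k=1,\dots,\ell$, be a multisplitting of $A$ into M-splittings. The method with preweighting is

$$x_{m+1}=x_m+G_0(b-Ax_m),\qquad G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k. \tag{2}$$

Its iteration matrix $H_0=I-G_0A$ is similar to the matrix that propagates residuals,

$$R=I-AG_0=\sum_{k=1}^{\ell}N_kM_k^{-1}E_k\ge0 .$$

The matrix $G_0\ge0$ has a positive diagonal. Hence $h=A^{-T}\mathbf 1>0$ satisfies $h^TR=h^T-\mathbf 1^TG_0<h^T$, and $\rho(H_0)=\rho(R)<1$. We put

$$Z=(AG_0)^{-1}=(I-R)^{-1}.$$

**Definition 2.1.** Let $\Omega_k$ be the set of indices of the nonzero rows of $M_k^{-1}E_k$, that is, the components changed by processor $k$. A number $\theta\in(0,1]$ is a *weight bound* if $(E_k)_{ii}\ge\theta$ for all $k$ and all $i\in\Omega_k$.

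Note that $(E_k)_{ii}=0$ for $i\notin\Omega_k$. A single splitting has weight bound 1. For overlapping blocks, with each unknown shared equally among the at most $\nu$ blocks that contain it, one can take $\theta=1/\nu$. This holds for exact local solves and for any local M-splittings.

Call $v>0$ *admissible* if $Av>0$ and $A^Tv\ge0$. For such a vector define

$$u=ZAv,\qquad \Delta=\operatorname{diag}(u_i/v_i),\qquad \|r\|^2=r^*\Delta^{-1}r. \tag{3}$$

Then $u\ge Av>0$, $G_0u=v$ and $Ru\le u$. Thus $\Delta$ is the diagonal matrix that acts on $v$ as $G_0^{-1}$ does. Norms without a subscript, and all numerical ranges, refer to the inner product in (3).

The first lemma refines the usual proof by Jensen's inequality that a Markov operator is a contraction. It shows that $\Delta G_0$ is close to the identity on residuals that decay slowly.

**Lemma 2.2.** *Let $\theta$ be a weight bound and let $v$ be admissible. Then, for every $r\in\mathbb C^n$,*

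$$\theta\,\|r-\Delta G_0r\|^2\le\|r\|^2-\|Rr\|^2. \tag{4}$$

*Proof.* Put $f_i=r_i/u_i$ and

$$p_k=M_k^{-1}E_ku,\qquad y_k=M_k^{-1}E_kr.$$

The vector $p_k$ is positive on $\Omega_k$, and both $p_k$ and $y_k$ vanish elsewhere. Let $f_{ki}=y_{ki}/p_{ki}$ on $\Omega_k$ and $f_{ki}=0$ elsewhere. Define $q_k\ge0$ by $q_{ki}=p_{ki}|f_{ki}|^2$.

Fix $k$ and $i$, and let $c=f_{ki}$. For every $j$,

$$q_{kj}\ge2\operatorname{Re}(\bar c\,y_{kj})-|c|^2p_{kj},$$

with equality for $j=i$. The off-diagonal entries of $M_k$ are nonpositive, so

$$(M_kq_k)_i\le2\operatorname{Re}\big(\bar c\,(M_ky_k)_i\big)-|c|^2(M_kp_k)_i=(E_k)_{ii}u_i\big(|f_i|^2-|f_i-f_{ki}|^2\big).$$

Multiply by $v_i$ and sum over $i$ and $k$. Since $v^TM_k\ge v^TN_k$, we obtain

$$\sum_kv^TN_kq_k\le\|r\|^2-\sum_{i,k}v_iu_i(E_k)_{ii}|f_i-f_{ki}|^2. \tag{5}$$

We have $Rr=\sum_kN_ky_k$ and $Ru=\sum_kN_kp_k$. The Cauchy–Schwarz inequality gives

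$$|(Rr)_i|^2\le(Ru)_i\sum_k(N_kq_k)_i\le u_i\sum_k(N_kq_k)_i .$$

Hence the left side of (5) is at least $\|Rr\|^2$.

Finally, $\sum_kp_k=v$, and therefore

$$(r-\Delta G_0r)_i=u_i\sum_k\frac{p_{ki}}{v_i}(f_i-f_{ki}).$$

The numbers $p_{ki}/v_i$ sum to 1 over $k$, and $p_{ki}/v_i\le(E_k)_{ii}/\theta$ by Definition 2.1. By convexity, the last sum in (5) is at least $\theta\|r-\Delta G_0r\|^2$. ∎

The next lemma relates $\Delta$ to the convergence factor of (2). It uses geometric means of positive supersolutions, a device familiar from proofs of Hardy inequalities.

**Lemma 2.3.** *Let $A$ be a Stieltjes matrix, $\theta$ a weight bound and $v$ admissible. Then $\Delta\preceq\beta A$, where*

$$\sqrt\beta=(1-\rho(H_0))^{-1/2}+\sqrt{2/\theta}.$$

*Proof.* We use the fact that a symmetric matrix $X$ with nonpositive off-diagonal entries is positive semidefinite if $Xz\ge0$ for some $z>0$.

Let $\rho(H_0)<\sigma<1$. Put $u'=(\sigma I-R)^{-1}\mathbf 1>0$, $v'=G_0u'$ and $\Delta'=\operatorname{diag}(u_i'/v_i')$. Then $Ru'\le\sigma u'$, so $Av'=u'-Ru'\ge(1-\sigma)\Delta'v'$. Thus

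$$(1-\sigma)\Delta'\preceq A. \tag{6}$$

Let $p_k$ be as in the preceding proof, and put

$$p_k'=M_k^{-1}E_ku',\qquad z_{ki}=\sqrt{p_{ki}p'_{ki}},\qquad z=\sum_kz_k>0.$$

For $i\in\Omega_k$ and every $j$,

$$z_{kj}\le\frac{z_{ki}}2\left(\frac{p_{kj}}{p_{ki}}+\frac{p'_{kj}}{p'_{ki}}\right),$$

with equality for $j=i$. Consequently,

$$(M_kz_k)_i\ge(E_k)_{ii}\left(\sqrt{u_iu_i'}+\frac{d_{ki}^2}{2z_{ki}}\right),\qquad d_{ki}=\sqrt{u_ip'_{ki}}-\sqrt{u_i'p_{ki}}.$$

For $i\notin\Omega_k$ we have $p_{ki}=0$ and $(M_kp_k)_i=0$. Row $i$ of $M_k$ then vanishes on $\Omega_k$, so $(M_kz_k)_i=0$. Moreover, by the Cauchy–Schwarz inequality,

$$\sum_k(N_kz_k)_i\le\sqrt{(Ru)_i(Ru')_i}\le\sqrt{u_iu_i'}.$$

Since $Az=\sum_k(M_k-N_k)z_k$, it follows that

$$(Az)_i\ge\frac\theta2\sum_{k:\,i\in\Omega_k}\frac{d_{ki}^2}{z_{ki}}\ge\frac{\theta}{2z_i}\sum_kd_{ki}^2\ge\frac{\theta}{2z_i}\Big(\sqrt{u_iv_i'}-\sqrt{u_i'v_i}\Big)^2 .$$

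The last step is the reverse triangle inequality in $\mathbb R^\ell$. As $z_i^2\le v_iv_i'$, we get $Az\ge\frac\theta2(\Delta^{1/2}-\Delta'^{1/2})^2z$, and so

$$\tfrac\theta2(\Delta^{1/2}-\Delta'^{1/2})^2\preceq A. \tag{7}$$

By (6) and (7), $\|\Delta^{1/2}A^{-1/2}\|_2\le(1-\sigma)^{-1/2}+\sqrt{2/\theta}$. Let $\sigma$ decrease to $\rho(H_0)$. ∎

**Theorem 2.4.** *Let $\theta$ be a weight bound and let $v$ be admissible. If $\|g\|=1$ and $w=g^*\Delta^{-1}Zg$, then*

$$\theta\,|w-g^*A^{-1}g|^2\le2\operatorname{Re}w-1. \tag{8}$$

*If $A$ is a Stieltjes matrix and $0<\delta\le\min\{\theta,1-\rho(H_0)\}$, then*

$$W(Z)\subset\mathcal R:=\{w:\ \theta(\operatorname{Im}w)^2\le2\operatorname{Re}w-1,\ \ |w|\le15/\delta\}. \tag{9}$$

*Proof.* Let $r=Zg$. Then $G_0r=A^{-1}g$ and $Rr=r-g$. Hence

$$w-g^*A^{-1}g=g^*\Delta^{-1}(r-\Delta G_0r),\qquad\|r\|^2-\|Rr\|^2=2\operatorname{Re}w-1,$$

and (8) follows from (4).

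In the symmetric case, $g^*A^{-1}g$ is real and lies in $(0,\beta]$ by Lemma 2.3. This gives the first inequality in (9), and also $|w|\le\beta+\sqrt{2|w|/\theta}$. Therefore

$$\sqrt{|w|}\le\sqrt\beta+\sqrt{2/\theta}\le(1+2\sqrt2)\,\delta^{-1/2}<\sqrt{15/\delta}.\qquad∎$$

The map $\lambda=1-1/w$ takes the eigenvalues of $Z$ to those of $H_0$. It takes the parabolic region in (9) to a subset of the unit disc with a cusp at 1.

## 3. Acceleration and application of multisplitting methods with preweighting

We first give a recurrence adapted to the region $\mathcal R$. It is a two-step method of the type introduced by Nesterov [14].

> **Algorithm 1: Accelerated multisplitting method with preweighting**
>
> Given $\theta$, $\delta$ and $x_0$, set $q=1-\sqrt{\theta\delta}/16$, $\ x_{-1}=x_0$, $\ r_{-1}=r_0=b-Ax_0$
>
> For $m=0,1,\dots$
>
> &emsp; $d=\frac{6+\theta}{8}\,q\,r_m-\frac34\,q^2\,r_{m-1}$
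>
> &emsp; For $k=1$ to $\ell$, in parallel, solve $M_ky_k=E_kd$
>
> &emsp; $x_{m+1}=x_m+q^2(x_m-x_{m-1})+\sum_ky_k$
>
> &emsp; $r_{m+1}=b-Ax_{m+1}$

A step uses the same solves and the same communication as a step of (2). No inner products are needed.

**Theorem 3.1.** *Let $A$ be a Stieltjes matrix, and let a multisplitting of $A$ into M-splittings have weight bound $\theta$. If $0<\delta\le\min\{\theta,1-\rho(H_0)\}$, then the residuals of Algorithm 1 satisfy*

$$\|r_m\|\le(1+\sqrt2)(2m+1)\,q^m\|r_0\| \tag{10}$$

*for every admissible $v$. In the Euclidean norm,*

$$\|r_m\|_2\le6(2m+1)\sqrt{\frac{\kappa(A)}{\delta}}\left(1-\frac{\sqrt{\theta\delta}}{16}\right)^{m}\|r_0\|_2. \tag{11}$$

*The bound (11) also holds for unrestarted GMRES with right preconditioner $G_0$.*

*Proof.* Put $\alpha=\theta/8$ and $\eta=q+q^{-1}-2$. Since $q\ge15/16$, we have $\eta=(1-q)^2/q\le\theta\delta/240$. The algorithm gives $r_m=q^m\varphi_m(AG_0)r_0$, where $\varphi_{-1}=q$, $\varphi_0=1$ and

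$$\varphi_{m+1}(t)=\big(2+\eta-(\alpha+\tfrac34)t\big)\varphi_m(t)-(1-\tfrac34t)\varphi_{m-1}(t).$$

Moreover, $q^m\varphi_m\in\mathcal P_m$. We claim that, for $t=1/w$ with $w\in\mathcal R$, both roots of

$$\xi^2-\big(2+\eta-(\alpha+\tfrac34)t\big)\xi+1-\tfrac34t=0 \tag{12}$$

lie in the open unit disc.

Suppose that $\xi=e^{i\vartheta}$ is a root. Write $w=w_1+iw_2$ and $c=2-2\cos\vartheta$. Then (12) becomes

$$(c+\eta)w=\alpha+\tfrac38c+\tfrac34i\sin\vartheta .$$

Let $X=w_1-\frac38$, which is positive because $w_1\ge\frac12$. The real part gives $cX=\alpha-\eta w_1$. Since $\eta w_1\le\theta/16=\alpha/2$, we have

$$\alpha/2\le cX\le(c+\eta)X\le\alpha.$$

The imaginary part and the identity $\sin^2\vartheta=c(1-c/4)$ now give

$$w_2^2=\frac9{16}\Big(X-\frac{cX}4\Big)\frac{cX}{((c+\eta)X)^2}\ge\frac{9}{32\alpha}\Big(X-\frac\alpha4\Big)\ge\frac{9}{4\theta}\Big(w_1-\frac{13}{32}\Big)>\frac{2w_1-1}{\theta}.$$

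This contradicts $w\in\mathcal R$, so no root lies on the unit circle. At $w=3/4\in\mathcal R$ the roots are $0$ and $1+\eta-\theta/6\in(0,1)$. As $\mathcal R$ is connected, the claim follows.

Let $\xi_1,\xi_2$ be the roots, and put $h_m=\sum_{j=0}^m\xi_1^j\xi_2^{m-j}$ and $h_{-1}=0$. Then $\varphi_m=h_m-q\xi_1\xi_2h_{m-1}$, so $|\varphi_m(1/w)|\le2m+1$ on $\mathcal R$. Lemma 1.1 and Theorem 2.4 prove (10).

For (11), let $v$ be composed of the Perron eigenvectors of the irreducible diagonal blocks of $A$. Then $u\ge Av\ge\lambda_{\min}(A)v$. Together with Lemma 2.3, this gives

$$\lambda_{\min}(A)I\preceq\Delta\preceq\beta\lambda_{\max}(A)I.$$

The change of norm therefore costs at most $\sqrt{\beta\kappa(A)}\le(1+\sqrt2)\sqrt{\kappa(A)/\delta}$, and $(1+\sqrt2)^2<6$. Finally, GMRES minimizes $\|p(AG_0)r_0\|_2$ over $p\in\mathcal P_m$. ∎

Thus a relative residual $\varepsilon$ is reached in

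$$O\big((\theta\delta)^{-1/2}\log(2\kappa(A)/(\delta\varepsilon))\big)$$

steps, with an absolute constant. By transposition, (11) also bounds the errors of the corresponding postweighted recurrence. In that case $\Omega_k$ is defined by the nonzero columns of $E_kM_k^{-1}$.

The theorem extends to symmetric H-matrices. Recall that a splitting is *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

**Corollary 3.2.** *Let $A$ be a symmetric H-matrix with positive diagonal, and let the splittings $A=M_k-N_k$ be H-compatible. Suppose that $\theta$ and $\delta$ satisfy the hypotheses of Theorem 3.1 for the multisplitting $(\langle M_k\rangle,|N_k|,E_k)$ of $\langle A\rangle$. Then (11) holds for $A$, with $2\kappa(\langle A\rangle)$ in place of $\kappa(A)$.*

*Proof.* We use the standard double cover. For each of the pairs $(X,\tilde X)=(A,\langle A\rangle)$, $(M_k,\langle M_k\rangle)$, $(N_k,|N_k|)$, $(E_k,E_k)$, set

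$$\hat X=\frac12\begin{pmatrix}\tilde X+X&\tilde X-X\\ \tilde X-X&\tilde X+X\end{pmatrix}.$$

One orthogonal similarity takes every $\hat X$ to $\tilde X\oplus X$. H-compatibility forces $M_k$ to have a positive diagonal. Hence $\hat A$ is a Stieltjes matrix, and the splittings $\hat A=\hat M_k-\hat N_k$ are M-splittings.

The matrices $\hat R$ and $\hat M_k^{-1}\hat E_k$ are nonnegative and have the form $\left(\begin{smallmatrix}P&Q\\Q&P\end{smallmatrix}\right)$, where $P+Q$ is the corresponding matrix for $\langle A\rangle$. So the spectral radius and the weight bound are those of the comparison multisplitting. The eigenvalues of $\hat A$ lie between $\lambda_{\min}(\langle A\rangle)$ and $2\max_ia_{ii}\le2\lambda_{\max}(\langle A\rangle)$. Apply Theorem 3.1 to $\hat A$ and restrict to the summand $A$. ∎

We next consider the bordered multisplitting of [7, 11, 19]. Here $A$ is partitioned into $\ell+1$ block rows and columns, and the diagonal blocks are split as $A_k=B_k-C_k$. The matrix $M_k$ consists of $\operatorname{diag}(B_1,\dots,B_{\ell+1})$ and the block $A_{\ell+1,k}$. Processor $k$ has weight 1 on block $k$, a constant share of the weight on the last block, and weight 0 elsewhere.

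**Corollary 3.3.** *Let $A$ be a Stieltjes matrix, and let the $A_k=B_k-C_k$ be M-splittings. Then Theorem 3.1 holds for the bordered multisplitting with $\theta=1$, for every $\ell$ and every partition. For the AOR-like splittings of [11, Theorem 2.7], where $0<\omega\le1$, one can take $\delta=\omega(1-\rho(J))$, with $J$ the Jacobi iteration matrix.*

*Proof.* By [11, (10)], $G_0=M^{-1}$, where $M$ consists of $\operatorname{diag}(B_1,\dots,B_{\ell+1})$ and all the blocks $A_{\ell+1,k}$, $k\le\ell$. Thus (2) comes from a single M-splitting. For the AOR-like splittings, [11, Theorem 2.7] gives $\rho(H_0)\le1-\omega(1-\rho(J))$. ∎

For the five-point Laplacian with mesh size $h$ and a fixed $\omega\le1$, this gives $O(h^{-1}\log(1/(h\varepsilon)))$ steps, independently of the number of processors and of the ordering.

To treat nonsymmetric matrices and the $s$-step preconditioner, we need polynomials for more general regions. For $0\le\phi<\pi/2$ put

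$$\gamma(\phi)=\frac{\pi}{2(\pi-\phi)}\in[\tfrac12,1).$$

The next lemma is an application of the classical method of Faber polynomials; compare [6].

**Lemma 3.4.** *Let $0\le\phi<\pi/2$, $C_0>0$ and $\tau\ge1$, and let*

$$K_\tau=\big\{t:\ 1/\tau\le|t|\le2,\ \ |\arg t|\le\min\{\pi/2,\ \phi+C_0\sqrt{|t|}\}\big\}.$$

*There are $c=c(\phi,C_0)>0$ and polynomials $p_m\in\mathcal P_m$ such that*

$$\max_{K_\tau}|p_m|\le8(2m+1)\exp(-cm\tau^{-\gamma(\phi)}).$$

*Proof.* Let $K$ be the closure of $\bigcup_\tau K_\tau$, and write $\gamma=\gamma(\phi)$. The exterior of $K$ has a Dini-smooth corner of opening $\pi/\gamma$ at 0. By Lemma 1.3 and symmetry about the real axis, $g_K(-\epsilon)\ge c_1\epsilon^\gamma$ for $0<\epsilon\le1/2$. The function $g_{K_\tau}\ge g_K$ is positive and harmonic in $|t|<1/\tau$. Harnack's inequality gives

$$g_0:=g_{K_\tau}(0)\ge\tfrac13\,g_K\big(-1/(2\tau)\big)\ge c\tau^{-\gamma}.$$

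Let $\Psi$ be the normalized exterior conformal map of $K_\tau$, and let $F_m$, $m\ge1$, be its Faber polynomials, which are real. For $t\in K_\tau$, the function $f(\zeta)=1/(\Psi(1/\zeta)-t)$ is univalent in the unit disc, $f(0)=0$, and

$$\zeta f'(\zeta)/f(\zeta)=1+\sum_{m\ge1}F_m(t)\zeta^m.$$

Koebe's distortion theorem bounds this function by $(1+|\zeta|)/(1-|\zeta|)$. Cauchy's estimate on $|\zeta|=m/(m+1)$ then gives $|F_m|\le3(2m+1)$ on $K_\tau$.

Put $L=4(2m+1)$. The maximum principle, applied to $F_m-(\Psi^{-1})^m$ outside $K_\tau$, gives $|F_m(0)|\ge e^{mg_0}-L$. Take $p_m=F_m/F_m(0)$ if $e^{mg_0}\ge2L$, and $p_m=1$ otherwise. In both cases $|p_m|\le2Le^{-mg_0}$ on $K_\tau$. ∎

**Theorem 3.5.** *Let $A$ be a nonsingular M-matrix with an admissible vector, and assume that*

$$|\arg y^*Ay|\le\phi<\pi/2\qquad\text{for all }y\ne0. \tag{13}$$

*Let a multisplitting of $A$ into M-splittings have weight bound $\theta$, and let $\tau\ge\|Z\|$. Then there are $c=c(\theta,\phi)>0$ and polynomials $p_m\in\mathcal P_m$, depending only on $\theta,\phi,\tau$, such that*

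$$\|p_m(AG_0)\|\le20(2m+1)\exp\big(-cm\,\tau^{-\gamma(\phi)}\big).$$

*Proof.* We have $\tau\ge\rho(Z)\ge1$. Let $w\in W(Z)$ and $t=1/w$. By (8), $\operatorname{Re}w\ge1/2$, so $1/\tau\le|t|\le2$ and $|\arg t|<\pi/2$.

With $y=A^{-1}g$, the number $g^*A^{-1}g=\overline{y^*Ay}$ lies in the sector $|\arg|\le\phi$. By (8), the distance from $w$ to that sector is at most $\sqrt{2|w|/\theta}$. Hence $\sin(|\arg t|-\phi)\le\sqrt{2|t|/\theta}$, and

$$|\arg t|\le\phi+3\sqrt{|t|/\theta}. \tag{14}$$

Apply Lemma 3.4 with $C_0=3/\sqrt\theta$, and then Lemma 1.1. ∎

The number $\|Z\|$ measures the cost of the stationary method. Indeed, $\|R\|\le1$ by (4), so $\|R^j\|\le1/2$ implies $\|Z\|\le2j$. Thus (2) needs at least $\|Z\|/2$ steps to halve every residual. For fixed $\theta$ and $\phi$, polynomial acceleration needs only $O(\|Z\|^{\gamma(\phi)}\log(2\|Z\|))$ steps.

Every nonsingular M-matrix satisfies the assumptions on $A$, for some $\phi$, after a row scaling that does not change the iterates of (2). Take $v=A^{-1}\mathbf 1$ and $h=A^{-T}\mathbf 1$, and multiply $A$, $b$, $M_k$ and $N_k$ by $\operatorname{diag}(h_i/v_i)$. Then $v$ is admissible, and the symmetric part of the scaled matrix is a Stieltjes matrix.

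We now turn to the $s$-step preconditioner of [11],

$$P_s=\sum_{i=0}^{s-1}H_0^iG_0,\qquad AP_s=I-R^s.$$

**Theorem 3.6.** *Under the hypotheses of Theorem 3.1, let $s$ be odd. Then there are $c=c(s,\theta)>0$ and polynomials $p_m\in\mathcal P_m$, depending only on $s,\theta,\delta$, such that*

$$\|p_m(AP_s)\|\le20(2m+1)\exp(-cm\sqrt\delta).$$

*Proof.* Let $\Lambda$ be the closure of $\{1-1/w:\ \theta(\operatorname{Im}w)^2\le2\operatorname{Re}w-1\}$. It is a compact subset of the closed unit disc and meets the unit circle only at $\pm1$. As in (14), $|\arg(1-\lambda)|\le3\sqrt{|1-\lambda|/\theta}$ for $\lambda\in\Lambda\setminus\{1\}$.

Since $s$ is odd, $Q(\lambda)=1+\lambda+\dots+\lambda^{s-1}$ has no zero in $\Lambda$. Also $Q(1)=s>0$. Hence $t=1-\lambda^s=(1-\lambda)Q(\lambda)$ satisfies

$$|1-t|\le1,\qquad|t|\ge c_1|1-\lambda|,\qquad|\arg t|\le C_0\sqrt{|t|},$$

where $c_1\in(0,1]$ and $C_0$ depend only on $s$ and $\theta$. For $\lambda=1-1/w$ with $w\in W(Z)$, (9) gives $|1-\lambda|\ge\delta/15$. So $t\in K_\tau$ with $\phi=0$ and $\tau=15/(c_1\delta)$. Apply Lemmas 3.4 and 1.1. ∎

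## 4. Examples and lower bounds

The first result shows that the dependence on both $\theta$ and $\delta$ in Theorem 3.1 is optimal, up to the constant $1/16$.

**Theorem 4.1.** *Let $0<\delta<\theta\le1/2$ and $p\in\mathcal P_m$. Then*

$$\sup\rho\big(p(AG_0)\big)\ge\exp(-2m\sqrt{\theta\delta}).$$

*The supremum is over all tridiagonal Stieltjes matrices and their multisplittings into two M-splittings with weight bound $\theta$ and $\rho(H_0)\le1-\delta$.*

*Proof.* Put $a=1-\theta$. Choose $0<\sigma\le1-\delta/\theta$, and put $\lambda_\sigma=a+\sigma\theta\in(a,1-\delta]$. For $n\ge3$ and $L>1$, define a tridiagonal Stieltjes matrix by

$$a_{i,i+1}=a_{i+1,i}=-L^i,\qquad a_{11}=L/\sigma,$$

with zero row sums in rows $2,\dots,n$. Let

$$M_1=\operatorname{diag}(A),\qquad M_2=A+Le_1e_2^T,\qquad E_2=\operatorname{diag}(\theta,\dots,\theta,1),\qquad E_1=I-E_2.$$

These are M-splittings, and $\theta$ is a weight bound.

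Since $(\sigma,1,\dots,1)M_2=Le_2^T$, we have $N_2M_2^{-1}=e_1(\sigma,1,\dots,1)$. Also $N_1M_1^{-1}e_1=\sigma e_2$, and $N_1M_1^{-1}e_j\to e_{j+1}$ as $L\to\infty$ for $1<j<n$. Thus $R$ tends to the matrix $R_n$ given by

$$R_ne_1=\sigma(\theta e_1+ae_2),\qquad R_ne_j=\theta e_1+ae_{j+1}\quad(1<j<n),\qquad R_ne_n=e_1.$$

An eigenvector for $\lambda\ne0$ is proportional to $(1,\sigma\zeta,\dots,\sigma\zeta^{n-1})^T$, where $\zeta=a/\lambda$. The first row requires $\lambda=\sigma(\theta\sum_{j=0}^{n-2}\zeta^j+\zeta^{n-1})$. Multiplying by $1-\zeta$, we find that $\lambda\notin\{0,a\}$ is an eigenvalue of $R_n$ exactly when

$$\lambda-\lambda_\sigma=\sigma(\lambda-1)(a/\lambda)^n. \tag{15}$$

This equation has no root in $[\lambda_\sigma,1]$, and the column sums of $R_n\ge0$ are at most 1. Hence $\rho(R_n)<\lambda_\sigma$, and $\rho(H_0)\le1-\delta$ for large $L$.

Now let $n\to\infty$. By Hurwitz's theorem, a root of (15) tends to $\lambda_\sigma$. Next let $|\lambda_0|=a$ and $\lambda_0\ne a$. Choose $n$-th roots of unity $\omega_n$ with $a\omega_n\to\lambda_0$, and substitute $\lambda=a\omega_ne^{z/n}$. Equation (15) converges locally uniformly to

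$$\lambda_0-\lambda_\sigma=\sigma(\lambda_0-1)e^{-z},$$

which has a simple root. So roots of (15) also tend to $\lambda_0$. The closure of the set of eigenvalues of all these examples therefore contains

$$K=\{|\lambda|=a\}\cup[a,1-\delta].$$

By Lemma 1.2, applied to $p(1-\lambda)$, the supremum in the theorem is at least $e^{-mg_K(1)}$. The function $T(\lambda)=\frac12(\lambda/a+a/\lambda)$ maps the exterior of $K$ conformally onto the complement of $[-1,T(1-\delta)]$. Hence

$$\cosh g_K(1)=1+2\,\frac{T(1)-T(1-\delta)}{1+T(1-\delta)}\le1+\delta T'(1)\le1+2\theta\delta,$$

and $g_K(1)\le2\sqrt{\theta\delta}$. ∎

For $\delta\le1/4$, the choice $\theta=2\delta$ gives the lower bound $e^{-3m\delta}$. So, without a lower bound on the weights, no choice of polynomials improves the worst-case order of the stationary method, even with two processors.

The remaining examples rest on one estimate.

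**Lemma 4.2.** *Let $0<\phi<\pi/2$ and $S=\{z:|z|\le r,\ |\arg z|\le\phi\}$. Let $F$ be analytic and nonconstant near the disc $|z|\le2r$, with $F(0)=0$. There is $C=C(F,r,\phi)$ such that, for $0<\epsilon\le r/2$ and $p\in\mathcal P_m$,*

$$\max_{z\in\epsilon+S}|p(F(z))|\ge\exp(-Cm\epsilon^{\gamma(\phi)}).$$

*Proof.* Divide $p$ by the maximum in question. The set $\epsilon+S$ contains $[r/2,r]$. Lemma 1.2, applied to $F([r/2,r])$, gives $\log|p(F(z))|\le C_1m$ for $|z|\le2r$.

Consider the subharmonic function $\log|p(F(\epsilon+z))|$ on $\{|z|<r\}\setminus S$. It is at most 0 on the straight sides and at most $C_1m$ on the arc. The map $z\mapsto(-z/r)^{\gamma(\phi)}$ takes this domain onto a half-disc. There the harmonic measure of the arc, at a real point $x$, is $\frac4\pi\arctan x$. At $z=-\epsilon$ we obtain $\log|p(0)|\le\frac4\pi C_1m(\epsilon/r)^{\gamma(\phi)}$. ∎

**Theorem 4.3.** *Let $p\in\mathcal P_m$. In both statements below, the supremum is over single M-splittings, so that $\theta=1$.*

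(a) *Let $0<\phi<\pi/2$, and let $\tau$ be sufficiently large in terms of $\phi$. Over all matrices and splittings satisfying the hypotheses of Theorem 3.5,*

$$\sup\rho\big(p(AG_0)\big)\ge\exp\big(-C(\phi)\,m\,\tau^{-\gamma(\phi)}\big).$$

(b) *Let $s$ be even and $0<\delta\le1/8$. Over all Stieltjes matrices and splittings with $\rho(H_0)\le1-\delta$,*

$$\sup\rho\big(p(AP_s)\big)\ge\exp\big(-C(s)\,m\,\delta^{2/3}\big).$$

*Proof.* Let $U_n$ be the cyclic shift of order $n$.

(a) Take $A=a(I-\sin\phi\;U_n)$ with $0<a\le1$, and let $M=I$ and $v=\mathbf 1$. Then $\Delta=I$ and $\|Z\|=1/(a(1-\sin\phi))$. The matrix $A$ is normal. Its eigenvalues lie on the circle $|t-a|=a\sin\phi$ and become dense there as $n\to\infty$. In particular, (13) holds.

Put

$$r=\frac{1-\sin\phi}2,\qquad\epsilon=\frac{1+\sin\phi}{(1-\sin\phi)\,\tau}.$$

For large $\tau$, every $t\in\epsilon+S$ satisfies $|\arg t|\le\phi$ and $\epsilon\le|t|\le1-\sin\phi$. It therefore lies on one of these circles, with

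$$\frac{|t|}{1+\sin\phi}\le a\le\frac{|t|}{1-\sin\phi}.$$

For this $a$ we have $a\le1$ and $\|Z\|\le\tau$. Apply Lemma 4.2 with $F(z)=z$.

(b) Let $X=U_2\otimes I_4$ and $Y=I_2\otimes U_4$. For $\mu>0$ and $a\ge0$, put

$$M=(1+\mu+2a)I-aY,\qquad N=X+aY^T.$$

Then $A=M-N$ is a Stieltjes matrix, and this is an M-splitting. The Perron vector of $H_0$ is $\mathbf 1$, so $1-\rho(H_0)=\mu/(1+\mu+a)$.

On the common eigenvectors with $X=-1$ and $Y=\pm i$, the eigenvalue $\lambda$ of $H_0$ satisfies

$$z:=\frac{1+\lambda}{1-\lambda}=\frac{\mu+2a\mp2ia}{2+\mu+2a}.$$

Every $z$ with $|\operatorname{Im}z|<\operatorname{Re}z<1$ arises in this way, from

$$a=\frac{|\operatorname{Im}z|}{1-\operatorname{Re}z},\qquad\mu=\frac{2(\operatorname{Re}z-|\operatorname{Im}z|)}{1-\operatorname{Re}z}.$$

Moreover, $1-\rho(H_0)\ge\operatorname{Re}z-|\operatorname{Im}z|$. With $\phi=\pi/4$ and $r=1/4$, every $z\in\delta+S$ is therefore attained with $\rho(H_0)\le1-\delta$.

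The corresponding eigenvalue of $AP_s$ is

$$F(z)=1-\Big(\frac{z-1}{z+1}\Big)^s,$$

and $F(0)=0$ because $s$ is even. Lemma 4.2 applies, and $\gamma(\pi/4)=2/3$. ∎

The preconditioned matrices in Theorem 4.3 are real and normal. For a given $m$, finitely many of their eigenvalues give the same lower bounds up to a factor 2, simultaneously for all $p\in\mathcal P_m$. For a normal matrix, the worst-case GMRES residual equals $\min_{p\in\mathcal P_m}\|p(\cdot)\|_2$ [10]. Hence, up to this factor, both lower bounds also hold for GMRES, on a suitable direct sum of the examples and a suitable initial residual.

## 5. Concluding remarks

For a Stieltjes matrix, every multisplitting into M-splittings with weights bounded below admits square-root acceleration, as a symmetric splitting does. The worst-case rate is of order $\sqrt{\theta\delta}$ for $\delta<\theta\le1/2$, and a recurrence without inner products attains it. For nonsymmetric M-matrices, the sharp exponent is $\pi/(2(\pi-\phi))$ when speed is measured in the norm (3). These results support the recommendation of [11] to use the multisplitting as a preconditioner. They also show that the value $s=2$, which usually performed best in the experiments there, can be worse in order of magnitude than $s=1$ or $s=3$.

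The proofs do not cover overrelaxation with $\omega>1$, SSOR-like or incomplete factorization splittings, or weights that vanish on components a processor changes. They concern GMRES and semi-iterative methods in exact arithmetic, and say nothing about BiCGSTAB. We do not know whether the square-root law holds for every regular splitting of a Stieltjes matrix.
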